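# Covariance Matching to Any Additive Accuracy, and an Approximation Scheme for Quadratic Programs in the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract**—Covariance matching seeks an orthonormal projection $P\in\mathbb R^{p\times d}$ under which the second moments of different domains agree. The resulting problems are nonconvex. We approximate their global minima without any eigenvalue gap or initialization assumption. Let $A_1,\dots,A_m$ be symmetric matrices of spectral norm at most one. Our first randomized algorithm minimizes any convex function of the matrices $P^TA_iP$ that is 1-Lipschitz in their largest spectral norm. It reaches additive error $\epsilon$ in time $2^{O(d(d+\log m)/\epsilon^2)}p^{O(1)}$. The case $d=1$ gives a polynomial-time approximation scheme for quadratic programs in the unit ball with any number of normalized nonconvex constraints, with additive error in both objective and constraints. Our second randomized algorithm needs no convexity. For functions that are 1-Lipschitz in the averaged trace norm, it takes time $(2/\epsilon)^{O(md^2)}p^{O(1)}$. It solves every instance of the DACoM model of Li and Zhang to normalized additive error $\epsilon$ in time $(2/\epsilon)^{O(d^2)}p^{O(1)}$. For the general problem, the exponent $1/\epsilon^2$ is necessary under Gap-ETH, an exponent linear in $m$ is necessary at high accuracy under ETH, and $2^{\Omega(d^2)}$ evaluations are necessary for a black-box objective.

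**Index Terms**—Covariance matching, domain adaptation, quadratically constrained quadratic programming, Stiefel manifold, approximation scheme

## 1 Introduction

Many domain adaptation methods represent data so that different domains have similar second moments [1], [2], [3], [4]. When the representation is a learned orthonormal projection, training is a nonconvex problem. A poor result may then mean that the domains cannot be matched, or only that the solver missed the matching.

Li and Zhang [1] proposed the DACoM model for heterogeneous domains with covariances $C_s$ and $C_t$:

$$
\min_{P\in\mathbb R^{p\times d},\;P^TP=I}\ \|P^TAP\|_F^2+\operatorname{tr}(P^TBP),\qquad A=\operatorname{diag}(C_s,-C_t). \tag{1}
$$

Here $B$ encodes labels and neighborhoods. They prove convergence of an eigenvector iteration, and local optimality, under eigenvalue gap conditions. In their experiments on real data, $p$ reaches tens of thousands while $d$ is small, between 3 and 10.

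This raises a basic question. Is the difficulty of global optimization governed by the large feature dimension or by the small latent dimension? General algorithms for few quadratic forms take time $p^{O(d^2)}$ on (1). If one matches a separate covariance for every class or domain, their exponent also grows with the number $m$ of matrices.

We show that, for additive approximation, the degree of the polynomial in $p$ is an absolute constant, and the dependence on $m$ can be polynomial too. All our algorithms are randomized, and errors are measured after scaling the matrices to spectral norm at most one.

1. For fixed $d$ and $\epsilon$, every convex Lipschitz matching criterion can be minimized to error $\epsilon$ in time polynomial in both $p$ and $m$ (Theorem 5.1).
2. For any $m$ normalized quadratic inequalities that have a solution in the unit ball of $\mathbb R^n$, a point violating each by at most $\epsilon$ can be found in time $(2m)^{O(1/\epsilon^2)}n^{O(1)}$. A quadratic objective can be included (Corollary 5.3).
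3. Problem (1) can be solved to error $\epsilon d(\|A\|_2^2+\|B\|_2)$ in time $(2/\epsilon)^{O(d^2)}p^{O(1)}$. Up to the constant in the exponent, the first factor is the size of a grid of $d\times d$ matrices (Theorem 5.2 and Corollary 5.4).
4. For the general problem, we give two conditional lower bounds and one black-box lower bound that match the orders of these exponents (Theorem 6.1).

The constants in our exponents are large. These are complexity results, and we make no claim of practical speed.

Section 2 reviews earlier work. Section 3 states the problem and its convex subproblem, and Section 4 gives two optimality results. Section 5 presents the algorithms, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are collected in the Appendix.

## 2 Related Work

We discuss four lines of work and indicate which ideas we borrow.

*Gap conditions.* Ayral et al. [5] study (1) with the opposite sign on the quartic term, and identify cases that an auxiliary convex problem solves. Tang et al. [6] use spectral gap conditions to prove exactness of semidefinite relaxations on Stiefel and Grassmann manifolds. When $d$ is part of the input, closely related problems are NP-hard [7], [8]. Our guarantees cover all inputs.

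*Few quadratic forms.* Barvinok [9], Grigoriev and Pasechnik [10], and Bienstock [11] give polynomial algorithms for a fixed number of quadratic forms. The bound in [10] is $n^{O(m)}$ for $m$ forms in $n$ variables, and the answer is exact. These methods have also been applied to consistency problems for pure quantum states [12]. Our second algorithm borrows the idea of parametrizing critical points by multipliers. At additive accuracy $\epsilon$, it replaces $n^{O(m)}$ by $(2m/\epsilon)^{O(m)}n^{O(1)}$.

*Semidefinite rounding.* Gaussian rounding of a single relaxation gives approximation factors that deteriorate with $m$ [13], [14]. Barvinok and Rudelson [15] give a sufficient condition under which a feasible relaxation implies an exact solution. We use standard Gaussian rounding. Our task is to reach a relaxed solution at which it loses little.

*Hierarchies.* Correlation rounding [16] alternates between two cases: either correlations are small and rounding works, or conditioning makes progress. Barak, Kothari and Steurer [17] reweight along Gaussian directions, and [18], [19] give other analyses of hierarchies on the sphere. We borrow both the dichotomy and the Gaussian directions. A hierarchy of depth $r$ has size $n^{\Theta(r)}$, so logarithmic depth gives quasi-polynomial time. Guruswami and Sinop [20] avoid this cost for certain local rounding algorithms. We stay at the first level and extract a search direction from the *dual* solution. Progress is measured by the distance to an unknown optimum, as in the analysis of the perceptron [21].

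To our knowledge, no polynomial-time additive scheme was previously known for an unrestricted number of nonconvex quadratic constraints in the ball.

## 3 Anchored Matching Method

### 3.1 Problem Statement

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and trace norms. Throughout, $1\le d\le p$, $m\ge1$ and $0<\epsilon\le1$.

Given symmetric $A_1,\dots,A_m\in\mathbb R^{p\times p}$ with $\|A_i\|_2\le1$, consider

$$
f_*=\min_{P^TP=I_d}f(P),\qquad f(P)=\Phi(P^TA_1P,\dots,P^TA_mP). \tag{2}
$$

We treat two classes of criteria.

(L1) $\Phi$ is convex on all tuples of symmetric $d\times d$ matrices, and
$$|\Phi(S)-\Phi(S')|\le\max_i\|S_i-S_i'\|_2.$$

(L2) $\Phi$ need not be convex. On tuples whose components have spectral norm at most one,
$$|\Phi(S)-\Phi(S')|\le\frac1{md}\sum_{i=1}^m\|S_i-S_i'\|_*.$$

For example, let $A_i=\operatorname{diag}(C_{s,i},-C_{t,i})$ contain the scaled covariances of class $i$. Then $\max_i\|P^TA_iP\|_2$ is the worst class mismatch, and it satisfies (L1). After scaling, (1) satisfies (L2) with $m=2$.

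Running time counts arithmetic operations, symmetric eigendecompositions, Gaussian and uniform draws, and evaluations of $\Phi$. Convex programs are solved only approximately, and their cost is included.

### 3.2 Motivation

The iteration in [1] looks for a matrix $P$ that spans the lowest eigenspace of $M(P)=APP^TA+B/2$. This condition can exclude every global minimizer.

Take $d=1$, $A=\operatorname{diag}(1,2,-1)$ and $B=\operatorname{diag}(0,0,2)$. In the squared coordinates $w_j=P_j^2$, the objective is $(w_1+2w_2-w_3)^2+2w_3$. Its unique minimizer on the simplex is $(3/4,0,1/4)$. At any corresponding $P$ we have $M(P)P=P/2$, whereas $M(P)e_2=0$.

A convex relaxation has a different defect. It optimizes over distributions of projections, and a mixture may match the covariances although none of its members does. However, a Gaussian distribution concentrates every bounded quadratic form if its covariance has small *spectral norm*. Its rank may be large, and its samples may be far apart. We therefore search for a good relaxed solution with small variance in every direction.

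### 3.3 Lifted Model

Put $A_0=I_p$. For a symmetric matrix $X$ of order $pd$ with $p\times p$ blocks $X_{ab}$, define

$$
\mathcal A_i(X)=[\operatorname{tr}(A_iX_{ab})]_{a,b=1}^d,\qquad \mathcal A(X)=(\mathcal A_0(X),\dots,\mathcal A_m(X)).
$$

If $x=\operatorname{vec}(P)$, then $\mathcal A_i(xx^T)=P^TA_iP$. In $\Phi(\mathcal A(X))$ the zeroth component is ignored. The first and second moments of a random orthonormal matrix lie in the compact convex set

$$
\mathcal K=\{(y,X):X\succeq yy^T,\ \mathcal A_0(X)=I_d\}.
$$

To *round* $(y,X)$, draw $\operatorname{vec}(W)\sim N(y,X-yy^T)$ and return a polar factor $P$ of $W$. Thus $P^TP=I$ and $W=P(W^TW)^{1/2}$.

### 3.4 Optimization Problem

The covariance $X-yy^T$ is not affine in $(y,X)$. We bound it by the second moment about a fixed *anchor* $g\in\mathbb R^{pd}$:

$$
D_g(y,X)=X-yg^T-gy^T+gg^T=(X-yy^T)+(y-g)(y-g)^T.
$$

Set $L=\ln(8(m+1)9^d)$ and $\beta=2^{10}L/\epsilon$. Our subproblem is

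$$
\min_{(y,X)\in\mathcal K}\ \max_{\Omega\succeq0,\ \operatorname{tr}\Omega=1}\ \Phi(\mathcal A(X))+\beta\langle\Omega,D_g(y,X)\rangle. \tag{3}
$$

Under (L1) this is a convex–concave problem on compact sets, so it has no duality gap. We call a feasible triple $(y,X,\Omega)$ an *approximate solution* if

$$
\Phi(\mathcal A(X))+\beta\lambda_{\max}(D_g(y,X))
\le\min_{(y',X')\in\mathcal K}\Big\{\Phi(\mathcal A(X'))+\beta\langle\Omega,D_g(y',X')\rangle\Big\}+\frac\epsilon4. \tag{4}
$$

## 4 Optimality and Kernel Generalization

### 4.1 A Global Optimality Inequality

**Theorem 4.1.** *Assume (L1). Let $P_*$ minimize (2), let $g$ be any anchor, and put $r=\operatorname{vec}(P_*)-g$. If $(y,X,\Omega)$ satisfies (4), then with probability at least $3/4$ the rounding $P$ of $(y,X)$ satisfies*

$$
f(P)\le f_*+\beta\,r^T\Omega r+\epsilon/2.
$$

The proof is in Appendix A.2.

The theorem gives progress in either of two cases. If $r^T\Omega r$ is small, the primal solution rounds to a nearly optimal projection. If it is large, a sample from $N(0,\Omega)$ has a good chance of pointing toward $P_*$. Since $\operatorname{tr}\Omega=1$, that sample has mean squared length one, whatever the dimension.

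### 4.2 KKT Conditions

The lowest-eigenspace condition of Section 3.2 has a substitute that always holds. Let $\omega_0=1/2$ and $\omega_i=1/(2m)$ for $i\ge1$. For tuples of $m+1$ symmetric $d\times d$ matrices, put

$$
\|S\|_\omega=\sum_{i=0}^m\omega_i\|S_i\|_*,\qquad
\|\Lambda\|_\infty=\max_i\|\Lambda_i\|_2,\qquad
H(\Lambda)=\sum_{i=0}^m\omega_i\Lambda_i\otimes A_i.
$$

The two norms are dual under the pairing $\sum_i\omega_i\langle\Lambda_i,S_i\rangle$, and $H$ is the adjoint of $\mathcal A$. Since also $\operatorname{tr}\mathcal A_0(X)=\operatorname{tr}X$, we have

$$
\|H(\Lambda)\|_2\le\|\Lambda\|_\infty,\qquad
\tfrac12|\operatorname{tr}X|\le\|\mathcal A(X)\|_\omega\le\|X\|_*. \tag{5}
$$

**Theorem 4.2.** *Let $x_*\in\mathbb R^{pd}$ be a unit vector, $0<\eta\le1/2$ and $\rho>0$. There exist $x$, $Z$, $\Lambda$ with $|x|\le1$, $0\preceq Z\preceq\rho I$ and $\|\Lambda\|_\infty\le1$ such that*

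$$
\|\mathcal A(xx^T+Z-x_*x_*^T)\|_\omega\le\eta,\qquad H(\Lambda)x=-\eta x,
$$

*and $H(\Lambda)$ has at most $2/\rho$ negative eigenvalues.*

The proof is in Appendix A.3. Thus every attainable tuple is nearly attained by a Gaussian of small variance whose mean lies in the span of a few lowest eigenvectors of a multiplier matrix. The bound on their number does not involve $p$.

### 4.3 Kernelization

The kernel model KDACoM of [1] has the form (1), with matrices whose order is the number of samples. We assume nothing about the rank, definiteness or block structure of the inputs. Our results therefore apply to it with $p$ equal to the sample size.

## 5 Algorithm

### 5.1 Anchor-Updating Algorithm

The first algorithm cannot tell which case of Theorem 4.1 holds, so it rounds and moves at every iteration.

> **Algorithm 1. Anchor updating**
>
> **Inputs.** $A_1,\dots,A_m$, $\Phi$, $d$, $\epsilon$. **Output.** $P$.
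>
> 1. Set $\delta=\epsilon/(4\beta)$, $T=\lceil40d/\delta\rceil$ and $g=0$.
> 2. Repeat Steps 3–5 for $T$ iterations.
> 3. Compute an approximate solution $(y,X,\Omega)$ of (3).
> 4. Round $(y,X)$ and store the result.
> 5. Draw $v\sim N(0,\Omega)$. If $|v|^2\le20$, replace $g$ by $g+\sqrt\delta\,v/20$.
> 6. Return the stored matrix with the smallest value of $f$.

### 5.2 Eigen-Sampling Algorithm

The second algorithm is faster when $m$ and $\epsilon$ are small. It guesses the multipliers of Theorem 4.2. A *random tuple* consists of $m+1$ independent symmetric $d\times d$ matrices, each with density proportional to $\exp(-d\|\cdot\|_F^2)$. We write $\Pi_E$ for the orthogonal projection onto $E$, and $H_V(\Gamma)$ for the compression of $H(\Gamma)$ to a subspace $V$.

> **Algorithm 2. Eigen-sampling**
>
> **Inputs.** $A_1,\dots,A_m$, $d$, $\epsilon$. **Output.** $P$.
>
> 1. Set $\eta=\epsilon/250$, $\rho=\eta^2/d^2$ and $\theta=\eta^4/2500$. Draw independent random tuples $\tilde\Lambda,\tilde\Gamma,\Theta$.
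> 2. Let $V$ be spanned by the eigenvectors of $H(\tilde\Lambda)$ with eigenvalues below $-\eta/2$. If $V=\{0\}$, set $\tilde z=0$ and go to Step 5.
> 3. Draw $\xi\sim N(0,I_V/\dim V)$. Let $E\subseteq V$ be spanned by the eigenvectors of $H_V(\tilde\Gamma)$ with eigenvalues in $[-\theta,\theta]$.
> 4. Solve $H_V(\tilde\Gamma)z_1=\eta(\xi-\Pi_E\xi)$ for $z_1\in V\cap E^\perp$. Draw $z_2$ uniformly from the ball of radius 3 in $E$, and set $\tilde z=z_1+z_2$.
> 5. Minimize $\|\mathcal A(\tilde z\tilde z^T+Z')-\Theta/d\|_\omega$ over $0\preceq Z'\preceq\rho I$, to within $\eta$.
> 6. Draw $w\sim N(\tilde z,Z')$. Return a polar factor of $W$, where $\operatorname{vec}(W)=\sqrt d\,w$.

If one of the three tuples has $\|\cdot\|_\infty>2$, or if $|\tilde z|>3$, we stop and return an arbitrary orthonormal matrix.

### 5.3 Computational Complexity

The ellipsoid method approximately minimizes a convex function in polynomial time, given approximate evaluations, a membership test for the domain, and known inner and outer balls [22, Theorem 4.3.13]. A nearly feasible output is made feasible by moving it slightly toward the center of the inner ball.

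Within its affine hull, $\mathcal K$ contains a ball of radius $1/(2p)$ about $(0,I/p)$ and has diameter $O(d)$. The domains of $\Omega$ and $Z'$ have similar explicit bounds. We obtain (4) by solving the primal and dual problems to within $\epsilon/8$ each. An evaluation of the dual function is itself a convex minimization over $\mathcal K$. Hence one run of either algorithm takes time polynomial in $p$, $m$ and $1/\epsilon$.

### 5.4 Convergence Analysis

All constants implied below are absolute.

**Theorem 5.1.** *Assume (L1). With probability at least $0.9$, the best of $3\cdot10^T$ independent runs of Algorithm 1 satisfies $f(P)\le f_*+\epsilon$. The total time is*

$$
2^{O(d(d+\log m)/\epsilon^2)}\,p^{O(1)}.
$$

**Theorem 5.2.** *Fix any $P_*$ with $P_*^TP_*=I_d$. With probability at least $(\epsilon/2)^{O(md^2)}$, the output of Algorithm 2 satisfies*

$$
\frac1{md}\sum_{i=1}^m\|P^TA_iP-P_*^TA_iP_*\|_*\le\epsilon. \tag{6}
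$$

*Hence, under (L2), independent repetition finds $P$ with $f(P)\le f_*+\epsilon$, with probability at least $0.9$, in time $(2/\epsilon)^{O(md^2)}p^{O(1)}$.*

The proofs are in Appendices A.4 and A.5.

Call a quadratic polynomial $q$ on $\mathbb R^n$ *normalized* if $q(x)=(1,x^T)Q(1,x^T)^T$ for a symmetric $Q$ with $\|Q\|_2\le1$.

**Corollary 5.3.** *Let $q_0,\dots,q_m$ be normalized. Each of the following tasks can be done, with probability at least $0.9$, in time*

$$
\min\big\{(2m)^{O(1/\epsilon^2)},\ (2m/\epsilon)^{O(m)}\big\}\cdot n^{O(1)}.
$$

*(a) Find a point of the unit ball that minimizes $\max_{1\le i\le m}q_i$ over the ball to within $\epsilon$.*

*(b) If the program $\mathrm{opt}=\min\{q_0(x):|x|\le1,\ q_i(x)\le0\text{ for }i\ge1\}$ is feasible, find $x$ with $|x|\le1$, $q_0(x)\le\mathrm{opt}+\epsilon$, and $q_i(x)\le\epsilon$ for all $i\ge1$.*

**Corollary 5.4.** *For all symmetric $A$ and $B$, a feasible point of (1) whose value is within $\epsilon d(\|A\|_2^2+\|B\|_2)$ of the global minimum can be found, with probability at least $0.9$, in time $(2/\epsilon)^{O(d^2)}p^{O(1)}$.*

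Both are proved in Appendix A.6.

## 6 Lower Bounds

We use two standard hypotheses about randomized Turing machines.

*ETH* states that, for some $c_0>0$, 3-SAT with $N$ variables and $O(N)$ clauses cannot be solved in time $2^{c_0N}$ [23].

*Gap-ETH* [24], [25] is used in its bounded-occurrence form. There are $c_0,\gamma,b>0$ with the following property. Among 3-CNF formulas in $N$ variables, each occurring at most $b$ times, time $2^{c_0N}$ does not suffice to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma N$ clauses.

**Theorem 6.1.**

*(a) Under Gap-ETH, there are $c,\epsilon_0>0$ such that, for each fixed $\epsilon\le\epsilon_0$, task (a) of Corollary 5.3 cannot be solved in time $m^{c/\epsilon^2}n^{O(1)}$.*

*(b) Under ETH, that task cannot be solved in time $F(m)(n/\epsilon)^{o(m)}$ for any function $F$.*

*(c) Let $m=1$ and let $p=d$ be even. An algorithm that solves (2) to within $1/3$ for every criterion in (L1), with probability at least $0.9$ and with access only to values of $\Phi$, needs $2^{\Omega(d^2)}$ evaluations in the worst case.*

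The proof is in Appendix A.7. Parts (a) and (b) also apply to (2) with $d=1$, through the reduction in Appendix A.6. These bounds concern the general family (2). We do not claim a matching lower bound for the particular objective (1).

## 7 Conclusion

At normalized additive accuracy, the feature dimension contributes only a fixed polynomial to the cost of global covariance matching. For convex Lipschitz criteria with fixed latent dimension and accuracy, the number of classes or domains also contributes only polynomially. The same argument gives an additive approximation scheme for normalized nonconvex quadratic programs in the ball. It remains open whether the factor $2^{O(d^2)}$ can be reduced for (1) itself at constant accuracy, and whether the dual directions of Algorithm 1 are useful in practice.

## Appendix

### A.1 Two Elementary Facts

**Polar correction.** Let $W=PR$ be a polar decomposition and $\|A\|_2\le1$. Then, in both the spectral and the trace norm,

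$$
\|W^TAW-P^TAP\|\le3\|W^TW-I\|. \tag{7}
$$

Indeed, with $S=P^TAP$, the difference equals $(R-I)S+S(R-I)+(R-I)S(R-I)$. Each term has norm at most $\|R^2-I\|$, because $|s-1|$ and $(s-1)^2$ are both at most $|s^2-1|$ for $s\ge0$. For the last term in trace norm, use the bound $\|R-I\|_F^2$.

**Multipliers.** Suppose $u$ minimizes $\|R(u)\|_\omega+s(u)$ over a convex set $C$, where $R$ and $s$ are smooth. Then there is $\Lambda$ with $\|\Lambda\|_\infty\le1$ such that

$$
\Big\langle\nabla\Big(\sum_i\omega_i\langle\Lambda_i,R_i\rangle+s\Big)(u),\ u'-u\Big\rangle\ge0\qquad\text{for all }u'\in C. \tag{8}
$$

To see this, replace $R$ and $s$ by their linearizations at $u$. The point $u$ minimizes the resulting convex function, since otherwise a short step would improve the original one. Condition (8) is the subgradient condition for this convex problem.

We also use standard bounds for nets and Gaussian matrices [26], and the inequality $\|aa^T-bb^T\|_*\le|a-b|(|a|+|b|)$.

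### A.2 Proof of Theorem 4.1

Let $\sigma=\|X-yy^T\|_2$. If $\sigma=0$, then $W$ is deterministic and orthonormal, and (9) below is immediate. Assume $\sigma>0$.

Fix $i\in\{0,\dots,m\}$ and a unit vector $u\in\mathbb R^d$. The vector $Wu$ is Gaussian. Its mean $a$ and covariance $C$ satisfy

$$
\|C\|_2\le\sigma,\qquad |a|^2+\operatorname{tr}C=u^T\mathcal A_0(X)u=1.
$$

Put $Q=C^{1/2}A_iC^{1/2}$ and $b=C^{1/2}A_ia$. For a standard Gaussian vector $\gamma$, the variable $\zeta=u^T(W^TA_iW-\mathcal A_i(X))u$ has the law of $\gamma^TQ\gamma-\operatorname{tr}Q+2b^T\gamma$. Moreover,

$$
\|Q\|_2\le\sigma,\qquad \|Q\|_F^2\le\operatorname{tr}C^2\le\sigma\operatorname{tr}C,\qquad |b|^2\le\sigma|a|^2.
$$

Work in an eigenbasis of $Q$, with eigenvalues $q_j$. For $|t|\le1/(4\sigma)$,

$$
\ln\mathbb Ee^{t\zeta}
=\sum_j\Big[-\tfrac12\ln(1-2tq_j)-tq_j+\frac{2t^2b_j^2}{1-2tq_j}\Big]
\le2t^2\|Q\|_F^2+4t^2|b|^2\le4t^2\sigma.
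$$

Take $t=\epsilon/(128\sigma)$ and $s=L/t+4t\sigma$. Markov's inequality gives $\Pr(|\zeta|>s)\le2e^{-L}$.

The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points. The spectral norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. By a union bound, with probability at least $3/4$,

$$
\max_{0\le i\le m}\|W^TA_iW-\mathcal A_i(X)\|_2\le2s.
$$

On this event, (7) gives $\|P^TA_iP-\mathcal A_i(X)\|_2\le8s=\beta\sigma+\epsilon/4$. By (L1),

$$
f(P)\le\Phi(\mathcal A(X))+\beta\sigma+\epsilon/4. \tag{9}
$$

Finally, $\sigma\le\lambda_{\max}(D_g(y,X))$. Insert $y'=\operatorname{vec}(P_*)$ and $X'=y'y'^T$ on the right of (4). Then $D_g(y',X')=rr^T$, and combining (4) with (9) proves the theorem. ∎

### A.3 Proof of Theorem 4.2

Minimize

$$
\|\mathcal A(xx^T+Z-x_*x_*^T)\|_\omega+\eta|x|^2
$$

over all $x$ and all $0\preceq Z\preceq\rho I$. A minimizer exists by coercivity. The value at $(x_*,0)$ is $\eta$, so at a minimizer $|x|\le1$ and the first term is at most $\eta$. By (5), $\operatorname{tr}Z\le1+2\eta\le2$.

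Take $\Lambda$ from (8). Variation in $x$ gives $(H(\Lambda)+\eta I)x=0$. Variation in $Z$ shows that $Z$ minimizes $\langle H(\Lambda),Z\rangle$ over $0\preceq Z\preceq\rho I$.

Let $(h_j,v_j)$ be orthonormal eigenpairs of $H(\Lambda)$. The last objective equals $\sum_jh_jv_j^TZv_j$, and its minimum is $\rho\sum_{h_j<0}h_j$. Thus $v_j^TZv_j=\rho$ whenever $h_j<0$. Since $\operatorname{tr}Z\le2$, there are at most $2/\rho$ such indices. ∎

### A.4 Proof of Theorem 5.1

Fix a minimizer $P_*$ and put $r=\operatorname{vec}(P_*)-g$. We define success of an iteration separately in two cases.

If $r^T\Omega r\le\delta$, success means that the stored matrix satisfies $f(P)\le f_*+3\epsilon/4$. By Theorem 4.1, this has conditional probability at least $3/4$.

If $r^T\Omega r>\delta$, success means that $v^Tr\ge\sqrt\delta$ and $|v|^2\le20$. The variable $v^Tr$ is a centered Gaussian of variance greater than $\delta$, and $\mathbb E|v|^2=1$. Success therefore has conditional probability at least $0.158-0.05>0.1$. When it occurs,

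$$
\Big|r-\frac{\sqrt\delta}{20}v\Big|^2\le|r|^2-\frac\delta{10}+\frac\delta{20}=|r|^2-\frac\delta{20}.
$$

Initially $|r|^2=d$, so the run cannot begin with $T$ successes of the second kind. If all $T$ iterations succeed, one of them is therefore of the first kind. This happens with probability at least $10^{-T}$.

All $3\cdot10^T$ runs fail with probability at most $e^{-3}<0.1$. Since $T=O(dL/\epsilon^2)$, the time bound follows from Section 5.3. ∎

*Finite precision.* The proof leaves $\epsilon/4$ of slack in the objective, a factor of two in the decrease of $|r|^2$, and $0.008$ in the success probability. The Gaussian vectors are therefore needed only to inverse-polynomial accuracy. For rational inputs and polynomial-time computable $\Phi$, Theorem 5.1 thus holds in the bit model, with a polynomial factor in the input length and the requested output precision.

### A.5 Proof of Theorem 5.2

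Let $\ell=(m+1)d(d+1)/2$ be the dimension of the space of tuples, and put $\tau=\eta\theta$. Set $x_*=\operatorname{vec}(P_*)/\sqrt d$, and take $x,Z,\Lambda$ from Theorem 4.2.

**Step 1: Guessing a tuple.** One component of a random tuple has spectral norm at most an absolute constant with probability at least $1/2$. On the spectral ball of radius 2, its density is at least $e^{-4d^2}$ times its maximum. Comparing volumes and multiplying over components, we obtain an absolute $c>0$ such that

$$
\Pr(\|\text{random tuple}-\Lambda'\|_\infty\le\tau)\ge(c\tau)^\ell
\qquad\text{whenever }\|\Lambda'\|_\infty\le1. \tag{10}
$$

Condition on $\|\tilde\Lambda-\Lambda\|_\infty\le\tau$ and $\|\Theta-d\mathcal A(x_*x_*^T)\|_\infty\le\tau$. The second condition implies $\|\Theta/d-\mathcal A(x_*x_*^T)\|_\omega\le\eta$.

**Step 2: Removing the dependence on $p$.** By (5) and Weyl's inequality, $\dim V$ is at most the number of negative eigenvalues of $H(\Lambda)$. Thus

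$$
\nu:=\dim V\le2d^2/\eta^2\le2\ell/\eta^2.
$$

Also $|(H(\tilde\Lambda)+\eta I)x|\le\tau$, while $H(\tilde\Lambda)+\eta I\succeq(\eta/2)I$ on $V^\perp$. Hence $x_V=\Pi_Vx$ satisfies $|x-x_V|\le2\tau/\eta\le\eta$, and

$$
\|\mathcal A(x_Vx_V^T-xx^T)\|_\omega\le2\eta. \tag{11}
$$

If $V=\{0\}$, then (13) below is trivial and we pass to Step 6.

**Step 3: A perturbed problem in $V$.** With probability at least $3/4$ we have $|\xi|\le2$. For such $\xi$, let $z\in V$ minimize the coercive function

$$
\|\mathcal A(zz^T-x_Vx_V^T)\|_\omega-2\eta\,\xi^Tz.
$$

Comparison with $x_V$, together with (5), gives

$$
\tfrac12(|z|^2-1)\le\|\mathcal A(zz^T-x_Vx_V^T)\|_\omega\le4\eta(|z|+1).
$$

So $|z|\le1+8\eta\le2$, and the middle term is at most $12\eta$. By (8), there is $\Gamma$ with

$$
\|\Gamma\|_\infty\le1,\qquad |z|\le2,\qquad H_V(\Gamma)z=\eta\xi. \tag{12}
$$

**Step 4: The near-kernel is small.** Call $\xi$ *bad* if (12) has a solution for which $H_V(\Gamma)$ has at least $2\ell$ eigenvalues in $[-2\theta,2\theta]$.

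Fix a $\theta$-net of the unit ball of $\|\cdot\|_\infty$ with at most $(3/\theta)^\ell$ points. For each net point $\Gamma'$ such that $H_V(\Gamma')$ has at least $2\ell$ eigenvalues in $[-3\theta,3\theta]$, fix the span $E'$ of $2\ell$ corresponding eigenvectors. These subspaces do not depend on $\xi$.

If $\xi$ is bad, the net point nearest to $\Gamma$ is of this kind, and

$$
\eta|\Pi_{E'}\xi|\le|\Pi_{E'}H_V(\Gamma')z|+\theta|z|\le8\theta.
$$

For fixed $E'$, the variable $\nu|\Pi_{E'}\xi|^2$ has the $\chi^2_{2\ell}$ distribution, and $\Pr(\chi^2_{2\ell}\le s)\le(es/2\ell)^\ell$. Therefore

$$
\Pr(\xi\text{ is bad})\le\Big(\frac3\theta\Big)^\ell\Big(\frac{64e\theta^2}{\eta^4}\Big)^\ell
=\Big(\frac{192e}{2500}\Big)^\ell<\frac14.
$$

With probability at least $1/2$, then, $|\xi|\le2$ and $\xi$ is not bad. Fix such a $\xi$, and fix $z$ and $\Gamma$ from Step 3.

**Step 5: Recovering $z$.** The tuple $\tilde\Gamma$ is independent of everything fixed so far. By (10), $\|\tilde\Gamma-\Gamma\|_\infty\le\tau$ with probability at least $(c\tau)^\ell$. In that case Weyl's inequality gives $\dim E<2\ell$, and $|H_V(\tilde\Gamma)z-\eta\xi|\le2\tau$. Inverting on $V\cap E^\perp$ gives

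$$
|z-\Pi_Ez-z_1|\le2\tau/\theta=2\eta.
$$

With probability at least $(\eta/3)^{2\ell}$, we also have $|z_2-\Pi_Ez|\le\eta$. Then $|\tilde z-z|\le3\eta$ and $|\tilde z|\le3$, so the run is not stopped, and

$$
\|\mathcal A(\tilde z\tilde z^T-x_Vx_V^T)\|_\omega\le15\eta+12\eta=27\eta. \tag{13}
$$

**Step 6: Rounding.** By Theorem 4.2, (11), (13) and the condition on $\Theta$, the matrix $Z$ has value at most $31\eta$ in the convex program of Algorithm 2. Hence $X'=\tilde z\tilde z^T+Z'$ satisfies

$$
\|\mathcal A(X'-x_*x_*^T)\|_\omega\le33\eta,\qquad \operatorname{tr}X'\le1+66\eta\le2.
$$

Let $w_1,\dots,w_d$ be the blocks of $w$. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}(w_a^TA_iw_b)\le2\rho\,\mathbb E(|w_a|^2+|w_b|^2).
$$

Summing over $a$ and $b$, we get $\mathbb E\|\mathcal A_i(ww^T-X')\|_F^2\le8d\rho$. Thus $\mathbb E\|\mathcal A(ww^T-X')\|_\omega\le d\sqrt{8\rho}<3\eta$. With probability at least $1/2$,

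$$
\|\mathcal A(ww^T-x_*x_*^T)\|_\omega\le39\eta.
$$

Put $e_i=\|W^TA_iW-P_*^TA_iP_*\|_*/d$. The last bound says that $e_0+\frac1m\sum_{i\ge1}e_i\le78\eta$. By (7), the left side of (6) is at most $3e_0+\frac1m\sum_{i\ge1}e_i\le234\eta\le\epsilon$.

The overall probability is at least $\frac14(c\tau)^{3\ell}(\eta/3)^{2\ell}=(\epsilon/2)^{O(md^2)}$. For the last assertion, take $P_*$ to be a minimizer and keep the best of independent runs. ∎

### A.6 Proofs of the Corollaries

**Corollary 5.3.** Let $Q_i$ be the matrix of $q_i$ and put $A_i=\operatorname{diag}(Q_i,0)$. For unit vectors $z=(z_0,\dots,z_{n+1})$, define

$$
f(z)=\max_{1\le i\le m}z^TA_iz+4\,|z_0^2-\tfrac12|.
$$

For $|x|\le1$, the vector $z=(1,x,\sqrt{1-|x|^2})/\sqrt2$ has $f(z)=\frac12\max_iq_i(x)$.

Conversely, up to sign, any unit vector can be written as $z=(\cos\varphi,u\sin\varphi)$ with $|u|=1$ and $0\le\varphi\le\pi/2$. Put $\hat z=(1,u)/\sqrt2$. Then

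$$
\|zz^T-\hat z\hat z^T\|_*=2|\sin(\varphi-\pi/4)|\le2|\cos2\varphi|=4|z_0^2-\tfrac12|.
$$

So the first $n$ coordinates of $u$ form a point $x$ of the ball with $\frac12\max_iq_i(x)\le f(z)$.

It thus suffices to minimize $f$ to within $\epsilon/2$. This is problem (2) with $d=1$ and $m+1$ matrices. The criterion $f/5$ satisfies (L1), and $f/(5m+5)$ satisfies (L2). Theorems 5.1 and 5.2 give (a).

For (b), note that $\mathrm{opt}\in[-2,2]$. For each $t$ on a grid of that interval with spacing at most $\epsilon/2$, use (a), after scaling, to minimize $\max(q_0-t,q_1,\dots,q_m)$ to within $\epsilon/2$. The first grid point $t\ge\mathrm{opt}$ yields a point with the required properties. Among outputs that violate no constraint by more than $\epsilon$, return the one with the smallest $q_0$. ∎

**Corollary 5.4.** Apply Theorem 5.2 to $A/\|A\|_2$ and $B/\|B\|_2$, leaving a zero matrix unchanged. For symmetric contractions $S$ and $S'$,

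$$
\big|\|S\|_F^2-\|S'\|_F^2\big|=|\langle S+S',S-S'\rangle|\le2\|S-S'\|_*.
$$

Thus (6) bounds the objective error by $4\epsilon d(\|A\|_2^2+\|B\|_2)$. Replace $\epsilon$ by $\epsilon/4$. ∎

### A.7 Proof of Theorem 6.1

**(a)** Take a Gap-ETH formula and encode truth values by $s\in\{\pm1\}^N$. A clause with $k\le3$ literals holds exactly when their sum is at least $2-k$. A falsified clause violates this inequality by 2. Collect these inequalities and $\pm s_j\le1$ into a system $Gs\le h$. It has $O(N)$ rows, $\|G\|_2=O(1)$, and $|h_j|\le1$.

For a constant $t$, split the rows into $t$ groups of a common size $a=O(N/t)$. By padding, assume that $N$ and $a$ are perfect squares. Take the polynomial $1-|x|^2$. For each group $J$ and each $u\in\mathbb Z_{\ge0}^J$ with $|u|\le2\sqrt a$, also take

$$
q_{J,u}(x)=u^T(G_Jx-h_J/\sqrt N)/\sqrt a.
$$

Such vectors $u$ have coordinate sum at most $2a$, so $m\le1+t8^a$. Division by a constant independent of $t$ normalizes all these polynomials. If $s$ satisfies the formula, they are all nonpositive at $s/\sqrt N$.

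Conversely, suppose they are all at most $\alpha/\sqrt t$ at a point $x$, where $0<\alpha<1/2$. For $v\in\mathbb R^J$ with positive part $v_+\ne0$, the vector $u=\lceil\sqrt a\,v_+/|v_+|\rceil$ is admissible and satisfies $u^Tv\ge\sqrt a\,|v_+|$. Summing squares over the groups, we find that $s=\sqrt Nx$ satisfies

$$
|(Gs-h)_+|\le\alpha\sqrt N,\qquad |s|\ge(1-\alpha)\sqrt N.
$$

Let $\hat s$ be the projection of $s$ onto $[-1,1]^N$, and let $s'\in\{\pm1\}^N$ be its sign vector. Then $|s-\hat s|\le\alpha\sqrt N$ and $|s'-\hat s|^2\le N-|\hat s|^2\le4\alpha N$. Hence

$$
|(Gs'-h)_+|\le(\alpha+3\|G\|_2\sqrt\alpha)\sqrt N.
$$

For a small enough constant $\alpha$, the assignment $s'$ falsifies fewer than $\gamma N$ clauses.

Accuracy $\epsilon$ therefore distinguishes the two cases for some $t=\Theta(\epsilon^{-2})$. For fixed $\epsilon$ and large $N$, we have $\log m=O(\epsilon^2N)$. Constructing and solving the instance would take time $2^{O((\epsilon^2+c)N)}$, which contradicts Gap-ETH for small $c$ and $\epsilon_0$.

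**(b)** We adapt the grouping argument of Pătraşcu and Williams [27]. Use 0/1 truth values. Give each clause two slack bits, and require its literals and slack bits to sum to 3. The residual of each equation lies in $[-3,2]$, so several equations can be combined into one by using the residuals as coefficients of powers of 4.

Split both the unknowns and the equations into $k$ groups. Listing the assignments of each group of unknowns gives $k$ lists of vectors $a_{js}\in\mathbb Z^k$, $1\le s\le K$, with entries bounded by $U$, where $K,U\le2^{O(N/k)}$. The formula is satisfiable exactly when one vector can be chosen from each list so that the sum is zero.

Consider the $4k$ equations

$$
\sum_sx_{js}^2=1,\qquad \sum_s\frac sKx_{js}^2=t_j,\qquad \sum_s\frac{s^2}{K^2}x_{js}^2=t_j^2,\qquad \frac1U\sum_{j,s}a_{js}x_{js}^2=0.
$$

A valid choice of vectors gives a solution of squared norm at most $2k$.

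Conversely, suppose all equations hold to within $\epsilon'\le1/2$. Under the probabilities proportional to $x_{js}^2$, the variable $s/K$ has variance at most $8\epsilon'$. By Chebyshev's inequality, all but $32K^2\epsilon'$ of the mass lies on a single index $s_j$. The integer vector $\sum_ja_{js_j}$ then has entries of size $O(kUK^2\epsilon')$. It vanishes if $\epsilon'$ is a small enough multiple of $1/(kUK^2)$.

After scaling, this is task (a) with $m=8k$ and $n/\epsilon\le k^{O(1)}2^{O(N/k)}$. The assumed algorithm would contradict ETH for a large constant $k$.

**(c)** We hide a cap, as in oracle lower bounds for convex bodies [28]. Let $A_1=\operatorname{diag}(I_{d/2},-I_{d/2})$, and let $\mathcal O$ be its orbit under orthogonal conjugation. For $R\in\mathcal O$, define

$$
\Phi_0(S)=\max_{U\in\mathcal O}\frac{\langle U,S\rangle}d,\qquad
\Phi_R(S)=\max_{U\in\mathcal O,\ \langle U,R\rangle\le d/2}\frac{\langle U,S\rangle}d.
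$$

Both satisfy (L1). We have $\Phi_R(R)\le1/2$, whereas $\Phi_R=1$ on $\mathcal O$ outside the cap $\{U:\langle U,R\rangle>d/2\}$. A successful output $P$ must therefore have $P^TA_1P$ in this cap.

Let $R=Q^TA_1Q$ with $Q$ uniform on $SO(d)$. A $\kappa$-Lipschitz function on $SO(d)$, for the Frobenius metric, exceeds its mean by $s$ with probability at most $2e^{-c\,ds^2/\kappa^2}$ [29]. For fixed $U\in\mathcal O$, the function $Q\mapsto\langle U,R\rangle$ has mean zero and is $2\sqrt d$-Lipschitz. So $U$ lies in the cap with probability at most $2e^{-cd^2/16}$.

Fix the algorithm's random choices and run it on $\Phi_0$ for at most $q$ evaluations. Record one maximizer $U$ for each evaluation, and record the matrix $P^TA_1P$ of its output. If none of these points lies in the cap, the run on $\Phi_R$ is identical and fails. Success probability $0.9$ therefore requires $2(q+1)e^{-cd^2/16}\ge0.9$. ∎
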